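# The exact cost of estimating a sparse reduction for general regression with normal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high-dimensional sufficient dimension reduction, it has been argued that the reduced predictors at the sample points may be within reach when the central subspace is not. We make this precise for centered normal predictors, at most $s$ of which are active, when $s\to\infty$, $p/s\to\infty$ and $s\log(p/s)/n\to r\in(0,\infty)$. For every fixed link, with no smoothness or coverage condition, we find the limiting minimax loss, including its constant, for the central subspace and for the reduction at a new observation. Each is the largest error compatible with losing $r$ nats of information about the response. Each is attained without knowledge of the link or the covariance matrix. For the reduction at the sample points we find a third constant, strictly smaller than the second unless both vanish. It is the minimax limit if the link is known and satisfies the coverage condition, or if the covariance matrix is known and $p=o(n^2)$. For unknown links the exponent 2 cannot be increased. The estimators take exponential time.

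*Keywords:* Central subspace; Minimax constant; Model-free dimension reduction; Mutual information; Sparsity

## 1 Introduction

Sufficient dimension reduction (Li 1991, Cook 1998) looks for a few linear combinations $\beta^\top X$ of a predictor $X\in\mathbb R^p$ that carry everything $X$ says about a response $Y$. The link between the two is left unspecified. The smallest such span of $\beta$ is the central subspace. When $p$ exceeds the sample size $n$, one usually assumes that at most $s$ predictors are involved.

Wang, Zhao, Chen & Zhu (2015) proposed a change of target. Later stages of an analysis use the reduced predictors $\mathbf X\beta$ at the $n$ sample points, and these might be estimable when $\beta$ is not. They wrote sliced inverse regression as a reduced-rank regression with coefficient matrix $B^0$, and bounded the error of a penalized estimator of $\mathbf XB^0$. Earlier, Cook, Forzani & Rothman (2012) had studied the reduction at a new observation in non-sparse regressions.

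Minimax rates for sparse sliced inverse regression have since been found by Tan, Shi & Yu (2020), Lin, Li, Huang & Liu (2021) and Huang, Tian & Lin (2023). These hold up to constant factors, under a coverage condition and eigenvalue conditions on the covariance matrix. They cannot separate the two targets at the scale where estimation of the subspace breaks down, namely

$$s\to\infty,\qquad p/s\to\infty,\qquad \frac{s\log(p/s)}{n}\to r\in(0,\infty).\tag{1}$$

Here the errors are of constant order, and the constants are what matters.

More is known when the model is specified. For linear regression, Su & Candès (2016) found the minimax constant for independent normal predictors when $s\log p/n\to0$. Verzelen (2012) showed, with unspecified constants, that the prediction risk at a new point grows exponentially in $r$ while the risk at the sample points stays bounded. For known links and independent predictors, there are sharp thresholds for support recovery (Scarlett & Cevher 2017) and all-or-nothing transitions under given priors (Gamarnik & Zadik 2017; Reeves, Xu & Zadik 2019; Niles-Weed & Zadik 2021). The closest result is that of Luneau, Barbier & Macris (2020), who computed the Bayes error for a known single-index link and a known prior. We know of no exact minimax result under (1) for an unknown link, several indices or an unknown covariance matrix.

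This paper gives such a result for normal predictors. Split the standardized index into independent normal parts, $Z=U+V$, and think of $U$ as the part that has been found. Call the split feasible if the conditional mutual information $I(V;Y\mid U)$ is at most $r$. We show that one estimator, which uses neither the link nor the covariance matrix, always comes close to a feasible split. Conversely, every feasible split can be forced on every estimator.

The minimax error at a new observation is therefore the largest variance of $V$ over feasible splits. At a sample point the response is also available, and the variance of $V$ is replaced by its conditional variance given $(U,Y)$. Attaining this smaller value requires more knowledge, as Theorems 2.2 and 2.3 show.

The paper is organized as follows. Subsections 2.2 and 2.3 define the losses and their limits. Subsection 2.4 constructs the estimators, and Subsection 2.5 states the results. Section 3 gives examples, and Section 4 contains the proofs.

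## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the positive semidefinite order. The $d\times d$ identity is $\mathbf I_d$. Entropy $H(\cdot\mid\cdot)$ and mutual information $I(\cdot\,;\cdot\mid\cdot)$ are in nats. The sample $(x_i,y_i)$, $i\le n$, is i.i.d., and $\mathbf X=(x_1,\dots,x_n)^\top$. An estimate appearing in a population quantity is held fixed. Estimators may be randomized.

### 2.2 The model and three losses

We assume that

$$X\sim N(0,\Sigma),\qquad Y\mid X\sim K(\cdot\mid Z),\qquad Z=\beta^\top X.\tag{2}$$

Here $\Sigma$ is any positive definite matrix, and $\beta\in\mathbb R^{p\times d}$ has at most $s$ non-zero rows and satisfies $\beta^\top\Sigma\beta=\mathbf I_d$.

The link $K$ is any Markov kernel from $\mathbb R^d$ to $\mathbb R$, and does not change with $n$. We take it to be minimal: $Y$ is not independent of $Z$ given the projection of $Z$ on a proper subspace. This only says that $d$ is the structural dimension. The statistician is given $s$ and a fixed upper bound $\bar d\ge d$.

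Let $L\in\mathbb R^G$ be a fixed, known function of $Y$ with $E\|L\|^4<\infty$. The main example is the vector of slice indicators. Put

$$C=E(ZL^\top),\qquad B^0=\Sigma^{-1}E(XL^\top)=\beta C.$$

This is the matrix used by Wang et al. (2015). Unlike $\beta$, it has no rotational ambiguity. The coverage condition is $\operatorname{rank}(C)=d$, and we assume it only where stated.

For $\Gamma\in\mathbb R^{p\times\bar d}$, let $T(\Gamma)=\operatorname{Cov}(Z\mid\Gamma^\top X)$. We study the losses

$$\mathcal L_{\rm sub}(\hat\Gamma)=\operatorname{tr}T(\hat\Gamma),\qquad
\mathcal L_{\rm out}(\hat B)=\|\Sigma^{1/2}(\hat B-B^0)\|_F^2,\qquad
\mathcal L_{\rm in}(\hat R)=\frac1n\|\hat R-\mathbf XB^0\|_F^2 .$$

The first is the sum of squared sines of the principal angles between the true and estimated subspaces, in the inner product $\Sigma$. The second is the error of the reduction at a new $X$. The third is its error at the sample points, where $\hat R$ may be any $n\times G$ matrix computed from the data.

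An estimator *attains* $v$ if $\sup_{\Sigma,\beta}\mathbb P(\mathcal L>v+\epsilon)\to0$ for every $\epsilon>0$. We call $v$ a *lower bound* if, with $\Sigma=\mathbf I_p$, every estimator satisfies $\sup_\beta\mathbb P(\mathcal L>v-\epsilon)\to1$ for every $\epsilon>0$. Lower bounds apply even to estimators that know $K$ and $\Sigma$.

### 2.3 An information representation

Let $\mathcal T=\{T:0\preceq T\preceq\mathbf I_d\}$. For $T\in\mathcal T$, take independent $U\sim N(0,\mathbf I_d-T)$ and $V\sim N(0,T)$. Set $Z=U+V$ and draw $Y$ from $K(\cdot\mid Z)$. Define

$$\mathcal I(T)=I(V;Y\mid U)\in[0,\infty],\qquad \mathcal M(T)=E\|C^\top\{Z-E(Z\mid U,Y)\}\|^2 .$$

By normality, $\mathcal I\{T(\Gamma)\}=I(X;Y\mid\Gamma^\top X)$, the information lost in reducing $X$ to $\Gamma^\top X$. Let $\mathcal T_r=\{T\in\mathcal T:\mathcal I(T)\le r\}$ and

$$v_{\rm sub}=\sup_{T\in\mathcal T_r}\operatorname{tr}T,\qquad
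v_{\rm out}=\sup_{T\in\mathcal T_r}\operatorname{tr}(C^\top TC),\qquad
v_{\rm in}=\sup_{T\in\mathcal T_r}\mathcal M(T).\tag{3}$$

We also need sliced versions. Enumerate the rationals, and let $Y^{(g)}$ be $Y$ sliced at the first $g$ of them. Put $\mathcal I_g(T)=I(V;Y^{(g)}\mid U)$.

### 2.4 Estimating a sparse reduction

The estimators depend on an integer $h=h_n$ that tends to infinity slowly, at a speed depending only on $(n,p,s,\bar d)$; see Section 4. An *auxiliary sample* is a fresh block of $m=\lceil n/h\rceil$ observations. A bounded number of these are set aside.

For each $g$, fix working links $\psi_{gj}(\cdot\mid w)$, $j\ge1$. These are probability vectors on the $g+1$ slices, indexed by $w\in\mathbb R^{\bar d}$. We require that $\psi_{g1}$ is uniform, that each $\log\psi_{gj}$ is bounded and Lipschitz in $w$, and that

$$\inf_jE\{-\log\psi_{gj}(Y^{(g)}\mid W)\}=H(Y^{(g)}\mid W)\quad\text{for every law of }(W,Y).\tag{4}$$

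For instance, apply the softmax map to a countable family of Lipschitz functions that is uniformly dense among the continuous compactly supported ones. Let $\kappa_h\ge1$ bound the supremum norms and Lipschitz constants of $\log\psi_{gj}$ for $g,j\le h$.

For a set $\mathcal A$ of predictors and a sample second-moment matrix $\hat\Sigma$, consider the $p\times\bar d$ matrices $b$ supported on the rows $\mathcal A$ with $\|\hat\Sigma^{1/2}b\|_F\le2\bar d^{1/2}$. Let $\mathcal N(\mathcal A,\hat\Sigma)$ be an $(h\kappa_h)^{-1}$-net of them in this seminorm, with at most $(1+4\bar d^{1/2}h\kappa_h)^{\bar d|\mathcal A|}$ points.

**Step 1 (screening).** Compute $\hat\Sigma$ from an auxiliary sample. A *candidate* is a pair $(b,j)$ with $j\le h$ and $b\in\mathcal N(\mathcal A,\hat\Sigma)$ for some $|\mathcal A|=s$. Number the observations not set aside as $1,\dots,N$. For each $g\le h$, define distributions on the candidates by

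$$\pi_i(b,j)\propto\prod_{l\le i}\psi_{gj}(y_l^{(g)}\mid b^\top x_l),\qquad \bar\pi=\frac1N\sum_{i=0}^{N-1}\pi_i ,$$

and draw $\nu=\lceil h^2e^{2\kappa_h}\rceil$ candidates independently from $\bar\pi$. Let $\mathcal S$ be the union of the supports of all $h\nu$ draws.

**Step 2 (subspace).** Compute $\hat\Sigma'$ from a second auxiliary sample, and let $\hat E$ denote the average over a third. Let $\hat\Gamma$ minimize

$$\sum_{g\le h}2^{-g}\min_{j\le h}\hat E\{-\log\psi_{gj}(Y^{(g)}\mid b^\top X)\}\tag{5}$$

over $b\in\mathcal N(\mathcal S,\hat\Sigma')$. If necessary, enlarge its column space to dimension $\bar d$.

**Step 3 (reduction at a new point).** Regress $L$ on $\hat\Gamma^\top X$ by least squares in another auxiliary sample. Write the fitted function as $\hat B^\top X$.

**Step 4 (reduction at the sample points).** Enumerate the products $\phi_j(w,y)$ of a sine or cosine of $w$, with rational frequency, and the indicator of a rational half-line in $y$. Put $\phi=(\phi_1,\dots,\phi_h)^\top$.

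Divide the sample into $h$ nearly equal folds. For each fold, use only observations outside it to compute $\hat\Gamma$ and to form three further auxiliary samples. Standardize $\hat\Gamma^\top X$ by its second-moment matrix in the first of these, and call the result $W$. Let $\hat E_1$ and $\hat E_2$ be averages over the other two. Estimate $E\{\phi(W,Y)Z^\top C\}$ in one of two ways.

(a) *$K$ is known and $\operatorname{rank}(C)=d$.* For a $\bar d\times d$ matrix $A$ with $\|A\|\le1$, let
$$W_A=AZ+(\mathbf I_{\bar d}-AA^\top)^{1/2}\zeta,\qquad \mu(A)=E\{\phi(W_A,Y)Z^\top C\},$$
where $\zeta$ is standard normal and independent of $(Z,Y)$. Let $\hat A$ be the Frobenius projection of $\hat E_1(WL^\top)C^\top(CC^\top)^{-1}$ on $\{\|A\|\le1\}$. Put $\hat\mu=\mu(\hat A)$.

(b) *$\Sigma$ is known.* Put $\hat\mu=\hat E_1\{\phi(W,Y)X^\top\}\,\Sigma^{-1}\hat E_2(XL^\top)$.

Let $\hat\alpha=\{\hat E_1(\phi\phi^\top)+\mathbf I_h/h\}^{-1}\hat\mu$. For $i$ in the fold, row $i$ of $\hat R$ is $\phi(w_i,y_i)^\top\hat\alpha$.

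Several ingredients are borrowed. The average $\bar\pi$ is the progressive mixture of Yang & Barron (1999) and Catoni (2004). We analyze it by the martingale argument of Cesa-Bianchi, Conconi & Gentile (2004), and thin it by Maurey's sampling device. Criterion (5) is related to the information index of Yin, Li & Cook (2008). Products of independent averages, as in (b), were used to estimate explained variance by Dicker (2014) and Kong & Valiant (2018).

### 2.5 Theoretical properties

Conditions (1) and (2) hold throughout. We begin with two preparatory results. The first says that the estimated reduction is asymptotically feasible.

**Proposition 2.1** *For every link, the distance from $T(\hat\Gamma)$ to $\mathcal T_r$ tends to zero in probability, uniformly in $(\Sigma,\beta)$. This remains true if $\hat\Gamma$ uses only $\{1-o(1)\}n$ observations.*

The second says that a part of the index carrying less than $r$ nats can be hidden completely.

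**Proposition 2.2** *Let $\Sigma=\mathbf I_p$, $0\ne T\in\mathcal T$ and $\mathcal I(T)<r$. Assume that $\|T\|<1$ or $d=1$. There is a prior on matrices $\beta=\beta_0+\beta_1$ allowed in (2), with $\beta_0$ non-random, $\beta_0^\top\beta_0=\mathbf I_d-T$, $\beta_1^\top\beta_1=T$ and $\beta_0^\top\beta_1=0$, that has the following property.*

*Let $\mathbf M$ have rows $E(Z\mid U=\beta_0^\top x_i,Y=y_i)^\top$, and let $\Xi=\mathbf X\beta-\mathbf M$. For all data-dependent orthogonal projections $P$ on $\mathbb R^p$ and $P'$ on $\mathbb R^n$ of bounded rank,*

$$\|P\beta_1\|_F^2=o_P(1),\qquad\|P'\Xi\|_F^2=o_P(n).$$

We now state the main results.

**THEOREM 2.1** *For every link, $v_{\rm sub}$ and $v_{\rm out}$ are lower bounds for $\mathcal L_{\rm sub}$ and $\mathcal L_{\rm out}$. They are attained by $\hat\Gamma$ and $\hat B$, which use neither $K$ nor $\Sigma$.*

Thus, for these two losses, not knowing the link costs nothing in the limit, even in the constant. Moreover, no covariance matrix, however ill-conditioned, is harder than the identity.

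**THEOREM 2.2** *For every link, $v_{\rm in}$ is a lower bound for $\mathcal L_{\rm in}$. It is attained by $\hat R$ in each of two cases:*

*(a) $K$ is known, $\operatorname{rank}(C)=d$, and $\Sigma$ is unknown;*

*(b) $\Sigma$ is known, $p=o(n^2)$, and $K$ is unknown and arbitrary.*

The exponent in (b) is the best possible.

**THEOREM 2.3** *Suppose that $p\ge n^{2+\delta}$ for some $\delta>0$. There are two links on four response values, with $L$ the indicator vector and $\operatorname{rank}(C)=d=1$, such that no single estimator attains $v_{\rm in}$ for both. This holds even if $\Sigma=\mathbf I_p$ is known.*

Two consequences describe when the subspace is lost, and what is gained by changing the target.

**COROLLARY 2.1** *The value $v_{\rm sub}$ is below its trivial value $d$ if and only if $r<I(X;Y)$. If $I(X;Y)<\infty$, then $v_{\rm sub}>0$, and $v_{\rm out}>0$ unless $C=0$.*

**COROLLARY 2.2** *If $v_{\rm out}>0$, then $v_{\rm in}<v_{\rm out}$.*

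**REMARK 2.1** *Wang et al. (2015) allow elliptical sub-Gaussian predictors. Our lower bounds apply to that larger class, but we prove the matching upper bounds only under normality. Convergence is uniform in $(\Sigma,\beta)$ for each fixed link, and is not claimed to be uniform over links. Step 1 enumerates supports, so the results describe statistical limits and not what is possible in polynomial time.*

## 3 Examples

**Linear link.** Let $Y=Z+\sigma\varepsilon$ with standard normal $\varepsilon$, and take $L=Y$, so that $B^0=\beta$. Then $\mathcal I(t)=\frac12\log(1+t/\sigma^2)$ and $\mathcal M(t)=t\sigma^2/(t+\sigma^2)$. Hence

$$v_{\rm sub}=v_{\rm out}=\min\{1,\ \sigma^2(e^{2r}-1)\},\qquad v_{\rm in}=\sigma^2\min\Big\{\frac1{1+\sigma^2},\ 1-e^{-2r}\Big\}.$$

These are exact constants, at a fixed signal-to-noise ratio, for the contrast found by Verzelen (2012). Both are asymptotic to $2\sigma^2r$ as $r\to0$. If $\sigma$ is small and $r\ge\frac12\log(1+\sigma^{-2})$, the subspace is lost entirely in the worst case, while the error at the sample points is below $\sigma^2$.

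**Smooth categorical link.** Let $Y$ take finitely many values, with probabilities $k(y\mid z)$ that are bounded away from zero and have two bounded derivatives. Put $\mathcal J=E\sum_y(\nabla k\nabla k^\top/k)(y\mid Z)$, which is non-singular by minimality. Taylor expansion gives $\mathcal I(T)=\frac12\operatorname{tr}(T\mathcal J)+O(\|T\|^{3/2})$. By Lemma 4.1 below, $\mathcal T_r$ shrinks to $\{0\}$ as $r\to0$. Therefore $v_{\rm sub}\sim2r/\lambda_{\min}(\mathcal J)$. Only the weakest direction matters, and no factor $d$ appears.

**Threshold link.** Let $Y=\operatorname{sign}(Z)$. Write $H_2$ for the binary entropy and $\Phi$ for the normal distribution function. Then $\mathcal I(t)=EH_2\{\Phi(U/\sqrt t)\}\sim c\sqrt t$ as $t\to0$, where $c=(2\pi)^{-1/2}\int H_2\{\Phi(u)\}\,du$. Hence $v_{\rm sub}\sim(r/c)^2$ as $r\to0$.

## 4 Proofs

We first prove two lemmas about the representation in Subsection 2.3.

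**Lemma 4.1** *(i) Each $\mathcal I_g$ is continuous on $\mathcal T$, and $\mathcal I_g\uparrow\mathcal I$. In particular, $\mathcal T_r$ is compact.*

*(ii) Let $V=V'+V''$ with independent centered normal summands and $\operatorname{Cov}(V')=T'$. Then*
$$\mathcal I(T)=\mathcal I(T-T')+I(V';Y\mid U),\qquad\mathcal M(T-T')\le\mathcal M(T).$$

*(iii) Suppose also that $T'\ne0$, and that $\|T\|<1$ or $d=1$. Then $Y$ is not independent of $V'$ given $U$.*

PROOF. (i) Let $\zeta,\zeta'$ be independent standard normal vectors and let $f$ be bounded. The map
$$T\mapsto E[f\{(\mathbf I_d-T)^{1/2}\zeta+T^{1/2}\zeta'\}\mid\zeta]$$
is continuous into $L^2$. This is clear for continuous $f$. It follows for all bounded $f$ by approximation, because the argument of $f$ is standard normal for every $T$. Applying it to the slice probabilities shows that $\mathcal I_g(T)=H(Y^{(g)}\mid U)-H(Y^{(g)}\mid Z)$ is continuous. Mutual information converges monotonely along refining partitions that generate the Borel sets, so $\mathcal I_g\uparrow\mathcal I$.

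(ii) The law of $(Z,Y)$ given $(U,V')$ depends only on $U+V'$. The identity is then the chain rule. The inequality holds because conditioning reduces mean squared error.

(iii) For a Borel set $F$, let $\Psi_F(z)=EK(F\mid Z+z)$. Exponential tilting of $U$ by $a$ and of $V'$ by $a'$ changes $\mathbb P(Y\in F)$ to $\Psi_F\{(\mathbf I_d-T)a+T'a'\}$. Under conditional independence this does not depend on $a'$. In either of the stated cases, $\Psi_F$ is then invariant under translation along the range of $T'$. Gaussian convolution is injective on bounded functions, so $K(F\mid\cdot)$ has the same invariance almost everywhere. As $F$ is arbitrary, this contradicts minimality. ∎

**Lemma 4.2** *Let $(U,V,Y)$ have a fixed law with $I(V;Y\mid U)<\infty$. Let $S_n$ be such that $(V,S_n)$ is independent of $U$, and $Y$ is independent of $S_n$ given $(U,V)$. Suppose that $\epsilon_n\to0$ and*
$$\operatorname{Var}[E\{\varphi(V)\mid S_n\}]\le\epsilon_n\operatorname{Var}\{\varphi(V)\}$$
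*for all bounded $\varphi$. Then $E(f\mid U,Y,S_n)\to E(f\mid U,Y)$ in $L^2$ for every square-integrable $f(U,V,Y)$.*

PROOF. We may assume that $E(f\mid U,Y)=0$. Draw $Y^\circ$ from the law of $Y$ given $U$, so that $(U,Y^\circ)$ is independent of $(V,S_n)$. Since the information is finite, the law of $(U,V,S_n,Y)$ has a density $\lambda(U,V,Y)$ with respect to that of $(U,V,S_n,Y^\circ)$. Hence

$$E|E(f\mid U,Y,S_n)|=E\big|E\{(f\lambda)(U,V,Y^\circ)\mid U,Y^\circ,S_n\}\big|.$$

The function $f\lambda$ is integrable and has mean zero in its $V$ argument. Approximate it in $L^1$ by a bounded function with the same property. For that function the right side is $O(\epsilon_n^{1/2})$. This proves convergence in $L^1$. Squares of conditional expectations of $f$ are uniformly integrable, which gives convergence in $L^2$. ∎

**The choice of $h$.** Let $\omega_n=s/n$, or $\omega_n=s/n+p/n^2$ in Theorem 2.2(b). Then $\omega_n\to0$. Below, $F(h)$ denotes various functions of $h$ that do not depend on $K$, $\Sigma$ or $\beta$. Only finitely many occur, and $h_n\to\infty$ is chosen so that $F(h_n)\omega_n\to0$ for each. In the upper bounds, $O_P$ and $o_P$ terms may depend on $K$ but are uniform in $(\Sigma,\beta)$.

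PROOF OF PROPOSITION 2.1. Pad matrices with zero columns, and vectors with zeros, to dimension $\bar d$ when needed.

Suppose that $|\mathcal A|\le h\nu s$ and that $\mathcal A$ is independent of $\hat\Sigma$. Since $|\mathcal A|/m\to0$, the standard bound on extreme Wishart eigenvalues gives $\frac12\Sigma_{\mathcal{AA}}\preceq\hat\Sigma_{\mathcal{AA}}\preceq2\Sigma_{\mathcal{AA}}$ with probability tending to one. On that event the following holds.

(N) Every $b$ supported on $\mathcal A$ with $\|\Sigma^{1/2}b\|_F^2\le\bar d$ can be replaced by a point of $\mathcal N(\mathcal A,\hat\Sigma)$, changing each $E\{-\log\psi_{gj}(Y^{(g)}\mid b^\top X)\}$, $g,j\le h$, by at most $2/h$.

*Screening.* Fix $g$. For a distribution $\pi$ on candidates, put

$$\psi_\pi(y\mid x)=\sum_{b,j}\pi(b,j)\psi_{gj}(y\mid b^\top x),\qquad\rho(\pi)=E\{-\log\psi_\pi(Y^{(g)}\mid X)\}.$$

Apply (4) with $W=Z$, and (N) to a set of size $s$ containing the support of $\beta$. This gives a point mass $\pi^*$, determined by the first auxiliary sample, with $\rho(\pi^*)\le H(Y^{(g)}\mid Z)+o_P(1)$. The number $Q$ of candidates satisfies

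$$\log Q\le s\log(ep/s)+F(h)s=\{r+o(1)\}N.$$

The product of the predictive probabilities telescopes to the average likelihood of the candidates. Therefore

$$-\sum_{i\le N}\log\psi_{\pi_{i-1}}(y_i^{(g)}\mid x_i)\le-\sum_{i\le N}\log\psi_{\pi^*}(y_i^{(g)}\mid x_i)+\log Q.$$

Every logarithm in the two sums is bounded by $\kappa_h$ in absolute value. Azuma's inequality replaces each term by its conditional mean at a total cost of $O_P(\kappa_hN^{1/2})$. By convexity of $\rho$,

$$\rho(\bar\pi)\le\frac1N\sum_{i\le N}\rho(\pi_{i-1})\le H(Y^{(g)}\mid Z)+r+o_P(1).$$

Let $\hat\pi$ be the empirical distribution of the $\nu$ draws. All working probabilities are at least $e^{-\kappa_h}$, so $E|\rho(\hat\pi)-\rho(\bar\pi)|\le e^{\kappa_h}\nu^{-1/2}\le1/h$. Since $\psi_{\hat\pi}$ depends on $x$ only through $x_{\mathcal S}$, we have $H(Y^{(g)}\mid X_{\mathcal S})\le\rho(\hat\pi)$. Thus

$$H(Y^{(g)}\mid X_{\mathcal S})\le H(Y^{(g)}\mid Z)+r+o_P(1).\tag{6}$$

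*Refitting.* Write $E(Z\mid X_{\mathcal S})=b_0^\top X$. Then $b_0$ is supported on $\mathcal S$ and $\|\Sigma^{1/2}b_0\|_F^2\le d$. The residual $Z-b_0^\top X$ is independent of $X_{\mathcal S}$. Hence $H(Y^{(g)}\mid X_{\mathcal S})=H(Y^{(g)}\mid b_0^\top X)$, and $(b_0^\top X,Y)$ has the law of $(U,Y)$ for some $T\in\mathcal T$.

The function

$$a_{gh}(T)=\min_{j\le h}E\{-\log\psi_{gj}(Y^{(g)}\mid U)\}-H(Y^{(g)}\mid U)$$

is continuous in $T$, as in Lemma 4.1(i), and lies in $[0,\log(g+1)]$. By (4) it decreases to zero as $h\to\infty$. Dini's theorem and dominated convergence give $\sum_g2^{-g}\sup_Ta_{gh}(T)\to0$.

The net in Step 2 has at most $\exp\{F(h)s\}$ points. By Hoeffding's inequality, (5) is uniformly within $o_P(1)$ of its population version. Comparing $\hat\Gamma$ with the net point that (N) provides for $b_0$, we obtain

$$\sum_{g\le h}2^{-g}\{H(Y^{(g)}\mid\hat\Gamma^\top X)-H(Y^{(g)}\mid X_{\mathcal S})\}\le o_P(1).$$

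Before $\hat\Gamma$ is enlarged, every term is non-negative, and enlarging it only reduces the conditional entropy. With (6), this gives $\mathcal I_g\{T(\hat\Gamma)\}\le r+o_P(1)$ for every fixed $g$.

The compact sets $\{\mathcal I_g\le r+1/g\}$ decrease to $\mathcal T_r$, so every neighborhood of $\mathcal T_r$ contains one of them. This proves the claim. The number of screening observations entered only through $N/n\to1$. ∎

PROOF OF PROPOSITION 2.2. The prior has the block form of a sparse superposition code (Joseph & Barron 2012). The passage from small information to small posterior overlap follows the pattern of all-or-nothing proofs (Reeves et al. 2019; Niles-Weed & Zadik 2021).

*The prior.* Write $T=\sum_{k\le d'}t_ko_ko_k^\top$, with $t_k>0$ and orthonormal $o_k$. Define

$$r_k=I(o_k^\top V;Y\mid U,o_1^\top V,\dots,o_{k-1}^\top V),$$

so that $\sum_kr_k=\mathcal I(T)$. Choose $\varrho>0$ with $(1+\varrho)\{\mathcal I(T)+d\varrho\}<r$, and put

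$$n'=\lceil(1+\varrho)n\rceil,\qquad q=\Big\lfloor\frac{p-d}s\Big\rfloor,\qquad s_k=\Big\lfloor\frac{(s-d)(r_k+\varrho)}{\mathcal I(T)+d\varrho}\Big\rfloor .$$

Then $\sum_ks_k\le s-d$. By (1), for large $n$,

$$s_k\log q\ge n'r_k\qquad(k\le d').\tag{7}$$

Let the first $d$ rows of $\beta_0$ be $(\mathbf I_d-T)^{1/2}$ and let its other rows vanish. From the remaining predictors form disjoint blocks of size $q$, with $s_k$ blocks in group $k$. Select one predictor from each block, uniformly and independently, and call the selection $J$. A selected predictor in group $k$ has row $(t_k/s_k)^{1/2}o_k^\top$ in $\beta_1=\beta_1(J)$. The other rows of $\beta_1$ vanish. Given $J$, the variables $U=\beta_0^\top X$, $V=\beta_1^\top X$ and $Y$ have the law in Subsection 2.3.

For a set $\mathcal E$ of blocks, let $\theta_k(\mathcal E)$ be the fraction of group $k$ that it contains. Let $V_{\mathcal E}$ be the part of $V$ contributed by these blocks. We claim that, given $J$,

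$$I(V_{\mathcal E};Y\mid U)\le\sum_k\theta_k(\mathcal E)r_k\le\frac{|\mathcal E|\log q}{n'}.\tag{8}$$

Let $\xi_l$ be the predictor selected in block $l$. These variables and $U$ are independent, so $I(\xi_l;Y\mid U,\xi_{\mathcal F})$ is non-decreasing in the set $\mathcal F\not\ni l$. The chain rule therefore bounds the left side of (8) by

$$\sum_kI(\xi_{\mathcal E\cap\,\text{group }k};Y\mid U,\xi_{\text{groups before }k}).$$

The $k$th term depends only on the number of blocks of $\mathcal E$ in group $k$. As a function of that number it has non-decreasing increments, vanishes at $0$ and equals $r_k$ at $s_k$. It is thus at most $\theta_kr_k$. The second inequality in (8) follows from (7).

*Information in the sample.* Let $\mathcal D_i$ denote the first $i$ observations. We show that

$$I(J;\mathcal D_{n'})\ge n'\mathcal I(T)-o(n).\tag{9}$$

Let $\tilde Y$ equal $Y^{(g)}$, replaced by a uniformly chosen slice with probability $\eta>0$. By Lemma 4.1(i), $\tilde{\mathcal I}=I(V;\tilde Y\mid U)$ is arbitrarily close to $\mathcal I(T)$ for suitable fixed $g$ and $\eta$. Write $\tilde k$ for conditional probabilities of $\tilde Y$. They are all at least $\eta/(g+1)$. For a selection $J'$, put

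$$\Lambda(J')=\prod_{i\le n'}\frac{\tilde k\{\tilde y_i\mid Z=u_i+\beta_1(J')^\top x_i\}}{\tilde k(\tilde y_i\mid U=u_i)},$$

and let $\bar\Lambda$ be its average over $J'$. By data processing,

$$I(J;\mathcal D_{n'})\ge E\log\Lambda(J)-E\log\bar\Lambda=n'\tilde{\mathcal I}-E\log\bar\Lambda .$$

Condition on $J$, the $u_i$, the selected predictors and the $\tilde y_i$. The unselected predictors in the blocks are still independent standard normal. If $J'$ agrees with $J$ exactly on $\mathcal E$, the conditional mean of $\Lambda(J')$ is therefore $\exp(\iota_{\mathcal E})$, where

$$\iota_{\mathcal E}=\sum_{i\le n'}\log\frac{\tilde k(\tilde y_i\mid u_i,v_{\mathcal E,i})}{\tilde k(\tilde y_i\mid u_i)}.$$

Such $J'$ make up a fraction at most $q^{-|\mathcal E|}$ of all selections. By (8) and data processing, $E\iota_{\mathcal E}\le|\mathcal E|\log q$. Jensen's inequality now gives

$$E\log\bar\Lambda\le E\log\sum_{\mathcal E}q^{-|\mathcal E|}e^{\iota_{\mathcal E}}\le s\log2+E\max_{\mathcal E}(\iota_{\mathcal E}-E\iota_{\mathcal E}).$$

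The maximum is over at most $2^s$ sums of $n'$ bounded independent terms. Its mean is $O\{(ns)^{1/2}\}=o(n)$. Letting $\tilde{\mathcal I}\to\mathcal I(T)$ proves (9).

*Posterior overlap.* Let $(X,Y)$ be a further observation, and set $\gamma_i=I(Y;X,\mathcal D_i\mid U)$. This is non-decreasing in $i$. By the chain rule,
$$\mathcal I(T)=I(Y;J,X,\mathcal D_i\mid U)=\gamma_i+I(Y;J\mid X,\mathcal D_i).$$
Summed over $i<n'$, the last terms give $I(J;\mathcal D_{n'})$. Hence (9) yields $\sum_{i<n'}\gamma_i=o(n)$. Since $n'-n\ge\varrho n$, we conclude that $\gamma_n\to0$.

Fix $i\le n$. Draw $J$ and $J'$ independently from the posterior given $\mathcal D_i$, and let $\theta=(\theta_k)$ be the fractions of blocks on which they agree. For a Borel set $F$, define

$$\Delta_F(\theta)=E\{\mathbb P(Y\in F\mid U,V')-\mathbb P(Y\in F\mid U)\}^2,$$

where $V'$ is a summand of $V$ as in Lemma 4.1, with covariance $\sum_k\theta_kt_ko_ko_k^\top$.

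Given $(J,J')$, the vectors $\beta_1(J)^\top X$ and $\beta_1(J')^\top X$ share such a summand, and their remaining parts are independent. Writing the square of a posterior mean as a mean over $(J,J')$, and using Pinsker's inequality, we get

$$E\Delta_F(\theta)=E\{\mathbb P(Y\in F\mid X,\mathcal D_i)-\mathbb P(Y\in F\mid U)\}^2\le\gamma_n/2 .$$

The function $\Delta_F$ is non-negative and non-decreasing in each $\theta_k$. By Lemma 4.1(iii), for each $k$ and $\epsilon\in(0,1)$ there is an $F$ for which it is positive when $\theta_k=\epsilon$ and the other fractions vanish. Markov's inequality then gives

$$\max_{i\le n}E\max_k\theta_k\to0.\tag{10}$$

*The first claim.* Take $i=n$. Since $\beta_1(J)^\top\beta_1(J')=\sum_k\theta_kt_ko_ko_k^\top$,

$$E\|E(\beta_1\beta_1^\top\mid\mathcal D_n)\|_F^2=E\|\beta_1(J)^\top\beta_1(J')\|_F^2\to0.$$

As $\|P\|_F$ is bounded, $E\|P\beta_1\|_F^2=E\operatorname{tr}\{PE(\beta_1\beta_1^\top\mid\mathcal D_n)\}\to0$.

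*The second claim.* Apply Lemma 4.2 to the pairs $(u_1,u_2)$, $(v_1,v_2)$ and $(y_1,y_2)$. Let $S_n$ consist of the other $n-2$ observations and the coordinates of $x_1,x_2$ that do not enter $u_1,u_2$.

For bounded $\varphi$, the variance of $E\{\varphi(v_1,v_2)\mid S_n\}$ is the mean covariance between the values of $\varphi$ under two posterior draws given those $n-2$ observations. Given the draws, the two arguments are jointly normal with canonical correlations $\theta_k$. By the Hermite expansion, the covariance is at most $\max_k\theta_k\operatorname{Var}(\varphi)$. So (10) verifies the hypothesis of the lemma.

Take $f=\Xi_1^\top\Xi_2$, where $\Xi_i^\top$ is row $i$ of $\Xi$. Its mean given $(u_1,u_2,y_1,y_2)$ is zero. These variables and $S_n$ together generate $\mathcal D_n$, so $E(\Xi_1^\top\Xi_2\mid\mathcal D_n)\to0$ in $L^2$. By exchangeability,
$$E\|E(\Xi\Xi^\top\mid\mathcal D_n)\|_F^2=O(n)+o(n^2).$$
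As for the first claim, $E\|P'\Xi\|_F^2=o(n)$. ∎

PROOF OF THE LOWER BOUNDS IN THEOREMS 2.1 AND 2.2. First let $T$ satisfy the conditions of Proposition 2.2, and use its prior.

If $P$ projects on the span of an estimator $\hat\Gamma$, then
$$\mathcal L_{\rm sub}=d-\|P\beta\|_F^2\ge d-(\|\beta_0\|_F+\|P\beta_1\|_F)^2=\operatorname{tr}T-o_P(1).$$

If $P$ projects on the span of $\hat B-\beta_0C$, then
$$\mathcal L_{\rm out}\ge\|(\mathbf I_p-P)\beta_1C\|_F^2=\operatorname{tr}(C^\top TC)-o_P(1).$$

If $P'$ projects on the span of $\hat R-\mathbf MC$, then
$$n\mathcal L_{\rm in}=\|\hat R-\mathbf MC-P'\Xi C\|_F^2+\|\Xi C\|_F^2-\|P'\Xi C\|_F^2 .$$
The rows of $\Xi$ are i.i.d. with a fixed law. By the law of large numbers,

$$\mathcal L_{\rm in}=\mathcal M(T)+\{n^{-1/2}\|\hat R-\mathbf MC\|_F+o_P(1)\}^2+o_P(1).\tag{11}$$

Now take any non-zero $T\in\mathcal T_r$ and $0<c<c'<1$. Lemma 4.1 gives $\mathcal I(cT)<\mathcal I(c'T)\le r$, so the three bounds hold at $cT$.

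It remains to let $c\uparrow1$. The two traces are continuous. For $\mathcal M$, apply Lemma 4.2 with the side information equal to a summand $V'$ of covariance $(1-c)T$. Its hypothesis holds with constant $1-c$, so $\mathcal M(cT)\to\mathcal M(T)$. Taking the supremum over $T$, and bounding prior averages by suprema over $\beta$, completes the proof. ∎

PROOF OF THE UPPER BOUNDS IN THEOREM 2.1. Proposition 2.1 gives $\operatorname{tr}T(\hat\Gamma)\le v_{\rm sub}+o_P(1)$.

The residual $L-C^\top Z$ is orthogonal to $X$. Hence the population least squares fit of $L$ on $\hat\Gamma^\top X$ is $C^\top E(Z\mid\hat\Gamma^\top X)$. Its mean squared distance from $C^\top Z$ is $\operatorname{tr}\{C^\top T(\hat\Gamma)C\}$.

Least squares is equivariant, so we may take the $\bar d$ regressors to be standard normal. Since $E\|L\|^4<\infty$, the fitted function has mean squared distance $O_P(1/m)$ from the population fit. Proposition 2.1 now gives $\mathcal L_{\rm out}\le v_{\rm out}+o_P(1)$. ∎

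PROOF OF THE UPPER BOUND IN THEOREM 2.2. With $W_A$ as in Step 4, define

$$e_h(A)=\min_\alpha\big[E\|C^\top Z-\alpha^\top\phi(W_A,Y)\|^2+\|\alpha\|_F^2/h\big].$$

This function is continuous in $A$, non-increasing in $h$, and at most $\|C\|_F^2$. The $\phi_j$ span a dense subspace of $L^2$ under every law, so $e_h(A)\downarrow\mathcal M(\mathbf I_d-A^\top A)$.

Suppose that $A_n\to A$ with $\mathbf I_d-A^\top A\in\mathcal T_r$. Then $\limsup e_{h_n}(A_n)\le e_j(A)$ for every fixed $j$, so this upper limit is at most $v_{\rm in}$. By compactness,

$$\operatorname{dist}(\mathbf I_d-A_n^\top A_n,\mathcal T_r)\to0\quad\text{implies}\quad\limsup e_{h_n}(A_n)\le v_{\rm in}.\tag{12}$$

Fix a fold. Let $\Omega=\operatorname{Cov}(W)$, $W^\circ=\Omega^{-1/2}W$ and $A=E(W^\circ Z^\top)$. Then $(W^\circ,Z,Y)$ has the law of $(W_A,Z,Y)$, and $T(\hat\Gamma)=\mathbf I_d-A^\top A$. Also $\Omega=\mathbf I_{\bar d}+O_P(m^{-1/2})$. Because the features are bounded and Lipschitz in $w$, the matrix $\hat E_1(\phi\phi^\top)$ estimates $E\{\phi\phi^\top(W_A,Y)\}$ with error $O_P\{F(h)m^{-1/2}\}$.

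In case (a), $E(W^\circ L^\top)=AC$, so $\hat A-A=O_P(m^{-1/2})$. The matrix square root is Hölder continuous of order $1/2$. Hence $\hat\mu-\mu(A)=O_P\{F(h)m^{-1/4}\}$.

In case (b), the conditional mean of $\hat\mu$ is $E(\phi X^\top)B^0=E\{\phi(W,Y)Z^\top C\}$. Each entry of $\hat\mu$ is the inner product of two independent averages, of the vectors $\phi_j\Sigma^{-1/2}X$ and $L_l\Sigma^{-1/2}X$. The second-moment matrices of these vectors have operator norms at most $1$ and $(3EL_l^4)^{1/2}$. Each entry therefore has variance $O(1/m+p/m^2)$.

In both cases, all these errors are $O_P[\{F(h)\omega_n\}^{1/4}]$, with tails controlled by Chebyshev's inequality. The matrix inverted in $\hat\alpha$ has eigenvalues at least $1/h$. By the choice of $h$, there is thus an event of probability $1-o(1/h)$, determined outside the fold, on which $\|\hat\alpha\|_F=O(h^{1/2})$ and

$$E\|C^\top Z-\hat\alpha^\top\phi(W,Y)\|^2\le e_h(A)+o(1).$$

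On this event the average loss in the fold has conditional variance $O\{F(h)/n\}$. A union bound over the folds shows that $\mathcal L_{\rm in}$ is at most the average of their values $e_h(A)$, plus $o_P(1)$.

Proposition 2.1, (12) and boundedness give $E\{e_h(A)-v_{\rm in}\}_+\to0$, uniformly over the folds. Hence $\mathcal L_{\rm in}\le v_{\rm in}+o_P(1)$. ∎

PROOF OF THEOREM 2.3. Label the four response values by $y=(y^1,y^2)\in\{-1,1\}^2$. Choose $\eta\in(0,1)$ with $\eta^2<r\delta/(1+\delta)$, and define

$$K_j(y\mid z)=\{1+\eta\,y^j\operatorname{sign}(z)\}/4,\qquad j=1,2.$$

Put $a=\eta(2/\pi)^{1/2}$. Under $K_j$ we have $E(Z\mid Y)=aY^j$, and $C=C_j$ is the row vector with entries $ay^j/4$. Also $\mathcal I(1)\le\eta^2<r$. So $v_{\rm in}=\mathcal M(1)$, and Proposition 2.2 applies with $T=1$.

Let $\mathbb P_j$ be the law of the data under that prior and the link $K_j$, and let $\mathbf M_j$ be the corresponding matrix $\mathbf M$. By (11), an estimator that attains $v_{\rm in}$ for $K_j$ satisfies $\|\hat R-\mathbf M_jC_j\|_F^2/n\to0$ in $\mathbb P_j$-probability. However, $\|\mathbf M_1C_1-\mathbf M_2C_2\|_F^2/n=a^4/2$ for every data set. It therefore suffices to show that the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ tends to zero.

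We use the usual second-moment calculation for sparse detection (Ingster, Tsybakov & Verzelen 2010). Let $\mathbb P_0$ make $Y$ uniform and independent of $X$. The prior has $s_1=s-1$ blocks. Two independent selections agree on a fraction $\theta$ of them, where $s_1\theta$ is binomial with parameters $s_1$ and $1/q$. Thus

$$1+\chi^2(\mathbb P_j,\mathbb P_0)=E\Big(1+\frac{2\eta^2}\pi\arcsin\theta\Big)^n\le Ee^{n\eta^2\theta}\le\exp\Big(\frac{s_1}q\,e^{n\eta^2/s_1}\Big).$$

By (1), $e^{n\eta^2/s_1}=q^{\eta^2/r+o(1)}$. For large $n$ we have $s\le n$, so $p\ge n^{2+\delta}$ gives $s_1\le(2q)^{1/(1+\delta)}$. The argument of the outer exponential is at most $q^{\eta^2/r-\delta/(1+\delta)+o(1)}$, which tends to zero. Both laws therefore approach $\mathbb P_0$ in total variation. ∎

PROOF OF COROLLARIES 2.1 AND 2.2. Since $\mathcal T_r$ is compact, $v_{\rm sub}=d$ exactly when $\mathbf I_d\in\mathcal T_r$. This means $I(X;Y)=\mathcal I(\mathbf I_d)\le r$.

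If $I(X;Y)$ is finite, then $\mathcal I(T)=I(Z;Y)-I(U;Y)$, and likewise for $Y^{(g)}$. Hence
$$\mathcal I(T)\le\mathcal I_g(T)+\mathcal I(\mathbf I_d)-\mathcal I_g(\mathbf I_d).$$
Lemma 4.1(i) gives $\mathcal I(c\mathbf I_d)\to0$ as $c\to0$. So $\mathcal T_r$ contains a positive multiple of $\mathbf I_d$, which proves Corollary 2.1.

Finally, let $\tau=\operatorname{tr}(C^\top TC)$. Since $E(V\mid Z)=TZ$, we have $E(VL^\top)=TC$. Predicting $C^\top Z$ by $C^\top U+\tau L/E\|L\|^2$ gives $\mathcal M(T)\le\tau-\tau^2/E\|L\|^2$. When $v_{\rm out}>0$, the maximum of the right side over $0\le\tau\le v_{\rm out}$ is less than $v_{\rm out}$. ∎
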